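# Removing Skolem Functions from Equality-Free Proofs with Lemmas Costs Exactly One Exponential

Claude

*Autonomous unpublished manuscript*

**(Technical Report)**

**Abstract.** Explanations of ontology-mediated query answers are conveniently written with Skolem terms, but they are then proofs from the Skolemized ontology rather than from the given one. If a proof only applies rules to facts, its Skolem functions can be removed in polynomial time. We determine the cost when arbitrary first-order lemmas may be used. We work in classical logic without built-in equality and measure proofs by their number of symbols. Equality axioms are allowed, except for congruence of the Skolem functions. A proof of size $s$, Skolem axioms included, can be turned into a Skolem-free proof of size $s^{O(p)}$, where $p\le s^2$ is the number of distinct paths in its terms. This holds for arbitrary first-order theories. Hence Skolem axioms give at most a single exponential speed-up, which answers the equality-free case of a question of Pudlák. The exponent $O(p)$ is optimal for $p$ up to a fixed power of $s$, already for one existential rule together with Datalog rules of unbounded arity.

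## 1 Introduction

Existential rules and Horn description logics are standard languages for ontology-mediated query answering [5]. Their query answers can be read off a universal model, obtained by replacing existential quantifiers with Skolem functions and applying the resulting rules exhaustively [10]. Skolem terms give a name to every anonymous object, which makes them attractive for explanations.

Alrabbaa, Borgwardt, Koopmann and Kovtunova [2] explain query answers by proofs over this model. They point out that such a proof starts from the Skolemized TBox, and show how to convert it in polynomial time into a proof from the original TBox [2, Section 5]. Their proofs apply rules to ground atoms and use equations to replace outermost terms only. As a next step, they propose to derive intermediate consequences of the TBox as well. Such *lemmas*, or cuts, can shorten first-order proofs non-elementarily [13]. However, the conversion does not extend to lemmas that quantify over variables inside Skolem terms.

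**Example 1.** Consider the rule $\forall x,y.\,\exists z.\,G(x,y,z)$ with Skolem function $f$, and a model in which every pair has one witness in $A$ and one outside $A$. The lemma
$$\forall x.\,\exists x'.\,\forall y.\,\big(A(f(x,y))\to A(f(x',y))\big)$$
is valid, since one can take $x'=x$. It becomes false if each Skolem term is read as "every witness". If each is read as "some witness", the contradictory sentences $\forall y.\,A(f(a,y))$ and $\forall y.\,\neg A(f(a,y))$ both become true. A translation must therefore remember which variables stand for the same term. But identifying $x'$ with, say, $f(x,x)$ brings in deeper terms that never occurred in the proof, and this can recur at every quantifier.

The general question is an old one in proof theory. Pudlák asked whether a Skolem axiom can give a superexponential speed-up over predicate calculus [6, Problem 22]. The classical procedures go through cut elimination or the epsilon theorems and give no elementary bound. Efficient elimination is known in special cases:

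- It is polynomial in theories that can code finite functions (Avigad [3]) and for resolution proofs (de Nivelle [7]).
- Between cut-free proofs, there are exponential upper and lower bounds (Baaz, Hetzl and Weller [4]).
- It is linear in the number of sequents, in a calculus with Henkin constants, if the use of the Skolem function in cuts is restricted (Komara [9]).

Komara lists the general problem as open, both with and without equality.

We settle the case without equality, with size measured in symbols. The cost is a single exponential, meaning $2^{s^{\Theta(1)}}$. More precisely, it is governed by the number of distinct *paths* in the terms of the proof, whatever the quantifier structure of the lemmas. Table 1 gives an overview. Replacement of outermost terms, as in [2], is covered. Replacement of equals below a Skolem function is not.

**Table 1.** Size of the Skolem-free proof, for a proof with arbitrary lemmas and no built-in equality. Here $s$ counts the symbols of the proof and of the Skolem axioms, and $\delta>0$ is a constant.

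| Terms in the proof | Upper bound [Th. 1, 8] | Lower bound [Th. 9] |
|---|---|---|
| bounded depth and arity | polynomial | degree grows with the depth |
| at most $p$ paths | $s^{O(p)}$ | $s^{\Omega(p)}$ for $5\le p\le s^{\delta}$ |
| unrestricted | $2^{O(s^2\log s)}$ | $2^{s^{\Omega(1)}}$ |

Several ingredients are borrowed. Finite approximations of a generic Skolem function appear in [14, 3]. Replacing terms by variables with consistency constraints goes back to Ackermann [1]. The lower bound adapts Monk's forbidden triangles [11] and their use against proofs with few variables [8]. The new idea is to give each variable a separate identity for each path. This keeps the set of relevant terms single exponential and prevents it from growing under quantification.

Full proofs are given in the appendix.

## 2 Preliminaries

**Logics.** We use classical first-order logic with function symbols and without built-in equality. The primitives are $\neg$, $\to$ and $\forall$, and everything else is an abbreviation. Constants are function symbols of arity $0$. We write $\mathsf{fv}(\phi)$ for the free variables of $\phi$. The notation $\phi[t/x]$ presupposes that no variable of $t$ is captured.

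**Query Answering.** An *existential rule* is the universal closure of a formula $\psi(\vec y,\vec z)\to\exists\vec u.\,\chi(\vec z,\vec u)$. Here $\psi$ and $\chi$ are conjunctions of atoms over variables and constants, and every $u_i$ occurs in $\chi$. Predicates may have any arity. A variable of $\vec z$ may be missing from $\psi$, which corresponds to a body atom $\top(z)$ in [2]. If $\vec u$ is empty, the rule is a *Datalog rule*.

A *TBox* $\mathcal T$ is a finite set of rules, and an *ABox* $\mathcal A$ is a finite set of atoms over constants. The Skolemization $\mathcal T^s$ replaces each $u_i$ by $f_i(\vec z)$ for a fresh symbol $f_i$. A *Boolean conjunctive query* (CQ) is an existentially closed conjunction of atoms over variables and constants.

**Skolem Systems.** A *Skolem system* $\mathcal S$ over a signature $L$ is a finite list of function symbols outside $L$. Each symbol $f$, of arity $k$, comes with

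- a list $h_1,\dots,h_j$ of earlier symbols, its *companions*, with arities $k_1,\dots,k_j\le k$, and
- a *witness formula* $\phi_f(x_1,\dots,x_k,v_1,\dots,v_j,v)$ over $L$, with no other free variables, in which $v$ occurs free and no $x_i$ is bound.

The sets $\mathsf{Ex}(\mathcal S)$ and $\mathsf{Sk}(\mathcal S)$ consist of the sentences
$$\mathsf{Ex}_f:\ \forall\vec x,\vec v.\,\exists v.\,\phi_f,\qquad \mathsf{Sk}_f:\ \forall\vec x.\,\phi_f\big(\vec x,\,h_1(x_1,\dots,x_{k_1}),\dots,h_j(x_1,\dots,x_{k_j}),\,f(\vec x)\big).$$
Pudlák's question concerns a single symbol. Companions let us treat nested existential quantifiers in one pass.

**Paths.** The *positions* of a term are words over the positive integers, defined as usual. A *path* of a set of formulas is a position of any term occurring in them, possibly as a proper subterm. The empty word $\varepsilon$ always counts as a path. For instance, $A(f(f(a,x),y))$ has the paths $\varepsilon,1,2,11,12$.

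The set of paths is closed under prefixes and suffixes. A path is determined by two symbol occurrences, so formulas of total length $s$ have at most $s^2$ paths.

## 3 A Deriver Using Lemmas

The deriver $\mathfrak D_{\mathit{fo}}$ may derive arbitrary formulas, which are read as their universal closures. It has the following inference schemas.

- **(P)** Infer any instance of a fixed finite complete set of propositional axiom schemas.
- **(I)** Infer $(\forall x.\,\phi)\to\phi[t/x]$.
- **(MP)** From $\phi$ and $\phi\to\psi$, infer $\psi$.
- **(G)** From $\phi\to\psi$, infer $\phi\to\forall x.\,\psi$, provided that $x\notin\mathsf{fv}(\phi)$.

**Definition 1.** A *proof* of $\eta$ from a set $\Gamma$ of sentences is a sequence of formulas, called *lines*, that ends in $\eta$. Each line belongs to $\Gamma$ or follows from earlier lines by one of the schemas. The *size* of the proof is the total number of symbol occurrences in its lines.

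**Remark.**

(a) We count symbols, as in Pudlák's question, whereas the size measure of [2] counts vertices. For symbol size, Hilbert calculi, natural deduction and sequent calculi with cut simulate each other polynomially [12]. Bounds of the form $2^{s^{\Theta(1)}}$ therefore do not depend on the choice among them.

(b) Equality can be used as an ordinary predicate. Reflexivity, symmetry, transitivity and the replacement axioms $x=y\land R(\dots x\dots)\to R(\dots y\dots)$ are Datalog rules and can be added to $\mathcal T$. With them, $\mathfrak D_{\mathit{fo}}$ simulates every inference of the Skolem deriver of [2]. In Theorem 1, $\Gamma$ may also contain congruence axioms for the function symbols of $L$.

## 4 Removing Skolem Functions from Proofs in $\mathfrak D_{\mathit{fo}}$

**Theorem 1.** *Let $\Gamma\cup\{\eta\}$ be a set of $L$-sentences and $\mathcal S$ a Skolem system over $L$. Let $\mathcal P$ be a proof in $\mathfrak D_{\mathit{fo}}$ of $\eta$ from $\Gamma\cup\mathsf{Sk}(\mathcal S)$ that has $p$ paths. Let $s$ be the size of $\mathcal P$ plus the total length of $\mathsf{Sk}(\mathcal S)\cup\mathsf{Ex}(\mathcal S)$. Then one can compute in time $s^{O(p)}$ a proof of $\eta$ from $\Gamma\cup\mathsf{Ex}(\mathcal S)$ that uses only symbols of $L$. In particular, this proof has size $2^{O(s^2\log s)}$.*

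We fix $\mathcal P$ and assume that $x$ does not occur in $t$ in any instance of (I). This can be arranged by passing through $\forall z.\,\phi[z/x]$ for a fresh $z$, which increases the size by a constant factor and adds no paths.

Let $P$ be the set of paths of $\mathcal P$ and $X$ its set of variables. Let $F$ consist of the function symbols of $\mathcal P$ and of $\mathcal S$. All variables introduced below lie outside $X$.

### 4.1 Names and States

We first give witness formulas to the function symbols of $L$, so that all symbols in $F$ can be treated alike. Take an occurrence of a subterm in an atom of $\mathcal P$ such that all function symbols strictly above it belong to $L$. Replace it by a hole, and replace every argument that branches off between the predicate and the hole by a fresh variable. This gives a *context* $\alpha[\cdot]$ with variables $\vec z$.

Let $y\approx y'$ be the conjunction of $\forall\vec z.\,(\alpha[y]\leftrightarrow\alpha[y'])$ over all contexts. A symbol $g\in F\cap L$ receives no companions and the witness formula
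$$\phi_g(\vec x,v)\ :=\ v\approx g(\vec x).$$
The sentence $\mathsf{Ex}_g$ is provable by taking $g(\vec x)$ for $v$.

Next, let $\Theta$ consist of all $\phi_f$ with $f\in F$, and of an atom $R(\vec z)$ with distinct variables for each predicate $R$ of $\mathcal P$. For $\theta\in\Theta$ and $z\in\mathsf{fv}(\theta)$, form $\theta[y/z]\leftrightarrow\theta[y'/z]$ and quantify the other free variables of $\theta$ universally. Let $y\sim y'$ be the conjunction of all these formulas. Then $\sim$ has length polynomial in $s$, is provably an equivalence relation, and provably respects every argument of every formula in $\Theta$.

The case where all elements are $\sim$-equivalent is simple and is handled at the end. Until then, we fix variables $w_0,w_1$ and assume $\neg(w_0\sim w_1)$. This provides *Boolean variables*: an individual variable $e$ is used as the truth value of $e\sim w_1$. Such a variable can be set to the value of any formula $\beta$ not containing it, since $\exists e.\,(e\sim w_1\leftrightarrow\beta)$ is provable.

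**Definition 2.** The *names of sort* $\pi\in P$ are defined inductively.

- For $x\in X$, the symbol $x_\pi$ is a name of sort $\pi$.
- If $f\in F$ has arity $k\ge0$ and each $n_i$ is a name of sort $\pi i\in P$, then $f_\pi(n_1,\dots,n_k)$ is a name of sort $\pi$.

If $\pi=a\pi'$ for a letter $a$, the *restriction* $n{\downarrow}$ of a name of sort $\pi$ is the name of sort $\pi'$ given by
$$x_\pi{\downarrow}=x_{\pi'},\qquad f_\pi(n_1,\dots,n_k){\downarrow}=f_{\pi'}(n_1{\downarrow},\dots,n_k{\downarrow}).$$
Restricting $n$ until the sort is $\varepsilon$ gives $\lfloor n\rfloor$. The *companions* of $f_\varepsilon(n_1,\dots,n_k)$ are the names $(h_i)_\varepsilon(n_1,\dots,n_{k_i})$ for the companions $h_i$ of $f$.

Intuitively, $x_\pi$ is the identity of $x$ as seen from a term that contains $x$ at position $\pi$. Terms have such identities too. If $\pi\rho\in P$ for every position $\rho$ of $t$, we define the name $t^\pi$ by
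$$x^\pi=x_\pi,\qquad f(t_1,\dots,t_k)^\pi=f_\pi(t_1^{\pi1},\dots,t_k^{\pi k}).$$
The name $t^\varepsilon$ is defined for every term of $\mathcal P$. If $t^{a\pi}$ is defined, then so is $t^\pi$, and $t^{a\pi}{\downarrow}=t^\pi$.

When $x$ is instantiated by $t$, we identify $x_\pi$ with $t^\pi$ only where the latter is defined. For example, let $P=\{\varepsilon,1,2,11,12\}$ and $t=f(a,z)$. Then $x_1$ is identified with $f_1(a_{11},z_{12})$, while $x_2$ remains anonymous. This stops the growth described in Example 1.

**Lemma 2.** *There are $s^{O(p)}$ names.*

Let $M$ be $s$ plus the number of names. A proof is *short* if it can be computed in time polynomial in $M$. It may use $\Gamma\cup\mathsf{Ex}(\mathcal S)$ and the assumption $\neg(w_0\sim w_1)$, without generalizing $w_0$ or $w_1$.

A set $S$ of names is *closed* if it contains the arguments, restrictions and companions of its members. Its *state variables* are

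- an individual variable $y_n$ for each $n\in S$ of sort $\varepsilon$, and
- a Boolean variable, written $n\equiv n'$, for each ordered pair of names in $S$ of the same sort.

**Definition 3.** For a closed set $S$, the $L$-formula $\mathsf{St}(S)$ is the conjunction of all instances over $S$ of the following conditions.

- **(S1)** On each sort, $\equiv$ is reflexive, symmetric and transitive.
- **(S2)** $n\equiv n'$ implies $y_n\sim y_{n'}$ if the sort is $\varepsilon$, and implies $n{\downarrow}\equiv n'{\downarrow}$ otherwise.
- **(S3)** $\bigwedge_i n_i\equiv n_i'$ implies $f_\pi(\vec n)\equiv f_\pi(\vec n')$.
- **(S4)** $\phi_f(y_{\lfloor n_1\rfloor},\dots,y_{\lfloor n_k\rfloor},y_{c_1},\dots,y_{c_j},y_n)$ holds for $n=f_\varepsilon(n_1,\dots,n_k)$ with companions $c_1,\dots,c_j$.

This formula has length polynomial in $M$. Two choices matter for the final bound. Sorting names by depth instead of by path would give doubly exponentially many names. Listing the possible relations $\equiv$ in a disjunction would cost a further exponential.

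**Lemma 3.** *Let $S\subseteq S'$ be closed, and let $Y$ list the state variables of $S'$ that are not state variables of $S$.*

1. *The formula $\mathsf{St}(S)\to\exists Y.\,\mathsf{St}(S')$ has a short proof.*
2. *Let $S'\setminus S=\{x_\pi\}$ and let $n\in S$ have sort $\pi$. Then one can also require $x_\pi\equiv n$, provided that $\pi=\varepsilon$ or $x_\pi{\downarrow}\equiv n{\downarrow}$ is assumed.*
3. *If $S'\setminus S=\{x_\varepsilon\}$, then in Item 1 the value of $y_{x_\varepsilon}$ can be prescribed arbitrarily.*

For $V\subseteq X$, let $N(V)$ be the closed set of names whose variables lie in $V$. We write $\mathsf{St}(V)$ for $\mathsf{St}(N(V))$ and $Vx$ for $V\cup\{x\}$. The next lemma says that two independent extensions of a state can be merged.

**Lemma 4.** *Let $U\subseteq V$ and $x\notin V$. Let $Y$ list the state variables of $N(Vx)$ that are state variables of neither $N(V)$ nor $N(Ux)$. Then $\mathsf{St}(V)\land\mathsf{St}(Ux)\to\exists Y.\,\mathsf{St}(Vx)$ has a short proof.*

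### 4.2 Translating Proofs

Write $y_t$ for $y_{t^\varepsilon}$. For $x\notin V$, let $Y(V,x)$ list the state variables of $N(Vx)$ that are not state variables of $N(V)$. We translate each subformula $\phi$ of $\mathcal P$ into an $L$-formula $\phi^*$. The translation commutes with $\neg$ and $\to$, and
$$R(t_1,\dots,t_r)^*=R(y_{t_1},\dots,y_{t_r}),$$
$$(\forall x.\,\phi)^*=\forall Y(U,x).\,\big(\mathsf{St}(Ux)\to\phi^*\big),\qquad\text{where }U=\mathsf{fv}(\forall x.\,\phi).$$
No subformula is duplicated, so $\phi^*$ has length polynomial in $M$. Apart from $w_1$, its free variables are state variables of $N(\mathsf{fv}(\phi))$.

By Lemma 4, additional variables do not affect the meaning of a quantifier.

**Lemma 5.** *If $\mathsf{fv}(\forall x.\,\phi)\subseteq V$ and $x\notin V$, there is a short proof of*
$$\mathsf{St}(V)\to\Big((\forall x.\,\phi)^*\leftrightarrow\forall Y(V,x).\,\big(\mathsf{St}(Vx)\to\phi^*\big)\Big).$$

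The partial identification of $x$ with $t$ is enough for (I), because $\phi[t/x]$ itself occurs in $\mathcal P$ and so contributes its paths to $P$.

**Lemma 6.** *For every instance $\alpha$ of* (I) *in $\mathcal P$, the formula $\mathsf{St}(\mathsf{fv}(\alpha))\to\alpha^*$ has a short proof.*

Finally, formulas over $L$ keep their meaning.

**Lemma 7.** *Let $\theta$ be an $L$-formula whose free variables are exactly $\vec z$, and let $\theta[\vec u/\vec z]$ be a subformula of $\mathcal P$. Let $V$ be the set of variables in the terms $\vec u$. Then there is a short proof of*
$$\mathsf{St}(V)\to\big(\theta[\vec u/\vec z]^*\leftrightarrow\theta[y_{\vec u}/\vec z]\big).$$

Theorem 1 follows by deriving $\mathsf{St}(\mathsf{fv}(\phi))\to\phi^*$ for each line $\phi$ of $\mathcal P$ in turn.

### 4.3 Skolemized Ontologies and Sentences

Let $\eta$ be a sentence whose quantifiers bind distinct variables and are not vacuous. Its *structural Skolemization* $\mathsf{sk}(\eta)$ deletes every positive quantifier $\forall y$ and replaces $y$ by $f_y(\vec x)$. Here $\vec x$ lists the variables of the negative quantifiers above it, outermost first. Part 2 of the next theorem answers the question of [4] for proofs with cuts.

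**Theorem 8.** *The following hold in $\mathfrak D_{\mathit{fo}}$.*

1. *A proof of a Boolean CQ from $\mathcal T^s\cup\mathcal A$, of size $s$ and with $p$ paths, can be transformed in time $(s+|\mathcal T|)^{O(p)}$ into a proof from $\mathcal T\cup\mathcal A$ without Skolem symbols.*
2. *A proof of $\mathsf{sk}(\eta)$ from no axioms, of size $s$ and with $p$ paths, can be transformed in time $s^{O(p)}$ into a proof of $\eta$.*

*Both transformations take single exponential time. They take polynomial time if the depth of terms and the arity of function symbols are bounded.*

## 5 Enforcing Large Proofs

We now show that the dependence on $p$ cannot be improved.

**Theorem 9.** *There is a constant $c$ such that, for all $b\ge d\ge2$, there are a TBox $\mathcal T_{b,d}$ and a Boolean CQ $\mathbf q$ with the following properties.*

1. *$\mathcal T_{b,d}$ consists of one existential rule, whose Skolem function is binary, and of Datalog rules over predicates of arity $O(d)$.*
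2. *There is a proof of $\mathbf q$ from $\mathcal T_{b,d}^s$ with $2d+1$ paths. Its size plus $|\mathcal T_{b,d}|$ is at most $b^c$.*
3. *Every proof of $\mathbf q$ from $\mathcal T_{b,d}$ has size greater than $b^{d/2}/2$.*

Given $p\ge5$ and $s\ge p^c$, the choice $d=\lfloor(p-1)/2\rfloor$ and $b=\lfloor s^{1/c}\rfloor$ gives the lower bound $s^{\Omega(p)}$. The choice $b=d$ gives $2^{s^{\Omega(1)}}$.

The TBox uses the constants $C=\{1,\dots,b\}$. Below, $\vec u,\vec v,\vec w$ are tuples of $d$ variables. We use two abbreviations, with fresh intermediate variables at each use:
$$W(\vec u,x):=G(1,u_1,x_1)\land G(x_1,u_2,x_2)\land\dots\land G(x_{d-1},u_d,x),$$
$$\mathit{Val}(h,z_1\dots z_{2d},r):=\mathit{Ch}(h,z_1,h_1)\land\mathit{Ch}(h_1,z_2,h_2)\land\dots\land\mathit{Ch}(h_{2d-1},z_{2d},r).$$
The query is $\mathbf q=\exists h.\,B_0(h)$, and the rules are as follows.

- **(R1)** $\forall x,y.\,\exists z.\,G(x,y,z)$.
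- **(R2)** $W(\vec u,x)\land W(\vec v,y)\land W(\vec w,z)\land G(x,y,r_1)\land G(y,z,r_2)\land G(x,z,r_3)\to\mathit{Ok}(\vec u,\vec v,\vec w,r_1,r_2,r_3)$.
- **(R3)** $G(x,y,h)\to\mathit{Ch}(h,1,x)$, and $G(x,y,h)\land\mathit{Ch}(y,i,z)\to\mathit{Ch}(h,i+1,z)$ for $1\le i<b$.
- **(R4)** $\mathit{Val}(h,\vec u\vec v,r_1)\land\mathit{Val}(h,\vec v\vec w,r_2)\land\mathit{Val}(h,\vec u\vec w,r_3)\land\mathit{Ok}(\vec u,\vec v,\vec w,r_1,r_2,r_3)\to B_{3d}(h,\vec u,\vec v,\vec w)$.
- **(R5)** $\bigwedge_{i\in C}B_{j+1}(h,z_1,\dots,z_j,i)\to B_j(h,z_1,\dots,z_j)$ for $0\le j<3d$.

By (R1), every word in $C^d$ has a representative, and every pair of representatives has a witness. The query asks for a tree $h$ that stores one value for each pair of words, such that all triples pass the test $\mathit{Ok}$. A Skolem term fixes the representatives of all $b^d$ words at once.

**Lemma 10.** *There is a proof of $\mathbf q$ from $\mathcal T^s_{b,d}$ with $2d+1$ paths and of size polynomial in $b$ and $d$.*

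Without the Skolem function, many representatives must be held in variables at the same time.

**Lemma 11.** *Every proof of $\mathbf q$ from $\mathcal T_{b,d}$ has a line with more than $\lfloor b^{d/2}/2\rfloor$ free variables.*

Theorem 9 follows from these two lemmas.

## 6 Conclusion

In classical logic without built-in equality, Skolem functions save at most one exponential in the number of symbols, even with arbitrary lemmas. A single existential rule can already achieve this saving. For explanations of query answers, the transformation stays polynomial as long as Skolem terms have bounded depth and arity.

Our upper bound does not address the number of lines, nor proofs that replace equals below a Skolem function. The translated proofs certify that an explanation is sound for the original ontology, but their lemmas are not meant to be read by users. It would be useful to find classes of lemmas, such as rules of restricted shapes, that a translation can preserve.

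## A Proof Details

We describe formal proofs by arguing informally inside the calculus. Each argument consists of polynomially many steps of the following kinds, applied to formulas of polynomial length:

- drawing a fixed propositional inference, or extracting or assembling conjuncts;
- instantiating or generalizing a variable, or naming a witness of an existential formula;
- distinguishing polynomially many cases.

Each such step, also under assumptions, expands in polynomial time into a derivation in $\mathfrak D_{\mathit{fo}}$.

### A.1 Names and States

**Proof of Lemma 2.** A name of sort $\pi$ is a tree labeled by elements of $X\cup F$. Each of its positions $\rho$ satisfies $\pi\rho\in P$, and hence $\rho\in P$. The name is therefore determined by $\pi$ and a partial map from $P$ to $X\cup F$. This gives at most $p\,(|X|+|F|+1)^p=s^{O(p)}$ names. ∎

**Proof of Lemma 3.** Order the names by height, then by the length of their sort, and then by head symbol, with the symbols of $\mathcal S$ in their given order. The arguments, the restriction and the companions of a name all precede it. Adding the names of $S'\setminus S$ in this order thus passes through closed sets only.

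It suffices to treat $S'=S\cup\{n\}$ with $n\notin S$. The resulting implications are then chained, so case distinctions from different steps do not multiply.

Let $\pi$ be the sort of $n$, and assume $\mathsf{St}(S)$. We make $n\equiv n$ true and set the other new variables in one of two ways.

- *Isolating $n$.* Make $n\equiv m$ and $m\equiv n$ false for all $m\in S$ of sort $\pi$. If $\pi=\varepsilon$, the value of $y_n$ is still free to choose.
- *Copying a name $n'\in S$ of sort $\pi$.* Give $n\equiv m$ and $m\equiv n$ the value of $n'\equiv m$. If $\pi=\varepsilon$, take $y_{n'}$ for $y_n$.

Both ways satisfy (S1). Since $S$ is closed, $n$ is not an argument, restriction or companion of any name in $S$. Hence the remaining new conjuncts are (S2) for pairs containing $n$, (S3) with $n$ in the conclusion, and (S4) for $n$.

Isolating always satisfies (S2). Copying satisfies (S2) if $\pi=\varepsilon$ or $n{\downarrow}\equiv n'{\downarrow}$. If $n=x_\pi$, there is nothing else to check. This proves Items 2 and 3, and Item 1 for such names.

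Now let $n=f_\pi(\vec m)$. We distinguish at most $M+1$ cases.

*Some $n'=f_\pi(\vec m')\in S$ satisfies $m_i\equiv m_i'$ for all $i$.* We copy $n'$.

- If $\pi\ne\varepsilon$, then $m_i{\downarrow}\equiv m_i'{\downarrow}$ by (S2) in $S$. Hence $n{\downarrow}\equiv n'{\downarrow}$ by (S3) in $S$, and (S2) holds in $S'$.
- Any $f_\pi(\vec m'')\in S$ with arguments equivalent to $\vec m$ is equivalent to $n'$, and thus to $n$. This gives (S3).
- If $\pi=\varepsilon$, repeated use of (S2) gives $y_{\lfloor m_i\rfloor}\sim y_{\lfloor m'_i\rfloor}$. Corresponding companions $c,c'$ of $n,n'$ lie in $S$ and are equivalent by (S3), so $y_c\sim y_{c'}$. Since $\sim$ respects $\phi_f$, (S4) for $n'$ implies (S4) for $n$.

*There is no such $n'$.* We isolate $n$. Every new instance of (S3) then has a false premise or the conclusion $n\equiv n$. If $\pi=\varepsilon$, we use $\mathsf{Ex}_f$ to choose a value of $y_n$ that satisfies (S4). ∎

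**Proof of Lemma 4.** Put $S_1=N(V)$ and $S_2=N(Ux)$. Their intersection is $S_0=N(U)$, and their union is closed. By Lemma 3, it suffices to obtain $\mathsf{St}(S_1\cup S_2)$.

The only new variables are $n_1\equiv n_2$ and $n_2\equiv n_1$, for $n_1\in S_1\setminus S_0$ and $n_2\in S_2\setminus S_0$ of the same sort. We give both the same value, chosen so that
$$n_1\equiv n_2\ \leftrightarrow\ \bigvee_{n_0}\,(n_1\equiv n_0\land n_0\equiv n_2),\tag{1}$$
where $n_0$ ranges over the names of that sort in $S_0$. Then (1) holds for all $n_1\in S_1$ and $n_2\in S_2$ of equal sort. Indeed, if one of them lies in $S_0$, it follows from (S1) in $S_1$ or in $S_2$.

All conjuncts that lie entirely within $S_1$ or within $S_2$ hold by assumption. This includes every instance of (S4). We check the others.

*(S1).* Reflexivity and symmetry are clear. For transitivity, it suffices by symmetry to consider $a,a'\in S_1$ and $b\in S_2$.

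- If $a\equiv a'\equiv b$, then (1) gives $a'\equiv n_0\equiv b$ for some $n_0\in S_0$. Thus $a\equiv n_0$, and $a\equiv b$ by (1).
- If $a\equiv b\equiv a'$, then $a\equiv n_0\equiv b\equiv n_0'\equiv a'$ for some $n_0,n_0'\in S_0$. Transitivity in $S_2$ gives $n_0\equiv n_0'$, and transitivity in $S_1$ gives $a\equiv a'$.

*(S2).* Suppose $n_1\equiv n_0\equiv n_2$ as in (1). For sort $\varepsilon$, we get $y_{n_1}\sim y_{n_0}\sim y_{n_2}$. Otherwise $n_1{\downarrow}\equiv n_0{\downarrow}\equiv n_2{\downarrow}$. In both cases transitivity applies.

*(S3).* Let $f_\pi(\vec m_1)\in S_1$ and $f_\pi(\vec m_2)\in S_2$ have equivalent arguments. By (1), there is a tuple $\vec m_0$ from $S_0$ that is componentwise equivalent to both. Its components have the sorts $\pi1,\dots,\pi k$, so $f_\pi(\vec m_0)$ is a name in $S_0$. Now (S3) in $S_1$ and in $S_2$ gives
$$f_\pi(\vec m_1)\equiv f_\pi(\vec m_0)\equiv f_\pi(\vec m_2).$$
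Distinct tuples $\vec m_0$ give distinct names, so this argument has at most $M$ cases. If $S_0$ has no name of some sort $\pi i$, then (1) refutes the premise directly. ∎

### A.2 Translating Proofs

**Proof of Lemma 5.** Let $U=\mathsf{fv}(\forall x.\,\phi)$ and assume $\mathsf{St}(V)$. We have $Y(U,x)\subseteq Y(V,x)$. No variable of $Y(V,x)$ is free in $\mathsf{St}(V)$ or in either side of the equivalence.

The implication from left to right holds because every conjunct of $\mathsf{St}(Ux)$ is a conjunct of $\mathsf{St}(Vx)$.

For the converse, take arbitrary values of $Y(U,x)$ that satisfy $\mathsf{St}(Ux)$. Lemma 4 provides values for the rest of $Y(V,x)$ that satisfy $\mathsf{St}(Vx)$. The right-hand side then gives $\phi^*$, in which these additional variables are not free. ∎

**Proof of Lemma 6.** Let $\alpha$ be $(\forall x.\,\phi)\to\phi[t/x]$ and put $V=\mathsf{fv}(\alpha)$. Then $x\notin V$. If $x$ is not free in $\phi$, the claim follows from Lemma 3(1). So let $x$ be free in $\phi$. Then $t$ occurs in $\mathcal P$, and its variables lie in $V$.

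Let $Q$ be the set of all $\pi\in P$ for which $t^\pi$ is defined. It contains $\varepsilon$ and is closed under deleting the first letter. Put
$$E:=\bigwedge_{\pi\in Q}x_\pi\equiv t^\pi.$$

*Claim.* Let $\psi$ be an occurrence of a subformula of $\phi$ outside the scope of any quantifier on $x$. Let $V_\psi$ consist of $\mathsf{fv}(\psi)$, $x$ and the variables of $t$. Then there is a short proof of
$$\mathsf{St}(V_\psi)\land E\to(\psi^*\leftrightarrow\psi[t/x]^*).$$

*Proof of claim.* We use induction on $\psi$, adding one derivation of polynomial size for each occurrence. The claim is trivial if $x$ is not free in $\psi$, and the connectives are immediate.

Let $\psi$ be an atom and $u$ one of its arguments. For the subterm $u'$ at position $\rho$ of $u$, we derive
$$(u')^\rho\equiv(u'[t/x])^\rho,$$
starting from the leaves. Both names are defined, because $u$ and $u[t/x]$ occur in $\mathcal P$. For $u'=x$, this shows that $\rho\in Q$, so the statement is a conjunct of $E$. For other variables it holds by (S1), and for all other terms by (S3). At $\rho=\varepsilon$, (S2) gives $y_u\sim y_{u[t/x]}$. The claim follows because $\sim$ respects the predicate.

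Let $\psi=\forall z.\,\chi$ with $x$ free in $\psi$. Then $z\neq x$, and $z$ does not occur in $t$, so $z\notin V_\psi$. By Lemma 5, $\psi^*$ and $\psi[t/x]^*$ are equivalent to
$$\forall Y(V_\psi,z).\,(\mathsf{St}(V_\psi z)\to\chi^*)\quad\text{and}\quad\forall Y(V_\psi,z).\,(\mathsf{St}(V_\psi z)\to\chi[t/x]^*),$$
respectively. The quantified variables do not occur in $E$, and $V_\chi\subseteq V_\psi z$. The induction hypothesis therefore makes these two formulas equivalent. ∎

Now assume $\mathsf{St}(V)$ and $(\forall x.\,\phi)^*$. Add the names $x_\pi$ to $N(V)$ in order of increasing length of $\pi$.

- For $\pi\in Q$, use Lemma 3(2) to obtain $x_\pi\equiv t^\pi$. If $\pi=a\pi'$, its side condition is $x_{\pi'}\equiv t^{\pi'}$, which was established earlier.
- For $\pi\notin Q$, use Lemma 3(1).

Then add the remaining names of $N(Vx)$ by Lemma 3(1). We have obtained values of $Y(V,x)$ that satisfy $\mathsf{St}(Vx)\land E$. Lemma 5 gives $\phi^*$, and the claim gives $\phi[t/x]^*$. No variable of $Y(V,x)$ is free in the latter formula. ∎

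**Proof of Lemma 7.** We use induction on $\theta$, again with one derivation of polynomial size for each subformula occurrence. The connectives are immediate.

If $\theta$ is an atom, we start from $\theta[\vec u/\vec z]^*$ and unfold it from the top. Suppose that a variable $y_t$ stands at a position where $\theta$ has a function symbol $g$, so that $t=g(t_1,\dots,t_k)$. Condition (S4) for $t^\varepsilon$ states that
$$y_t\approx g(y_{t_1},\dots,y_{t_k}).$$
The atom around this position is an instance of one of the contexts that define $\approx$. Replacing this occurrence of $y_t$ by $g(y_{t_1},\dots,y_{t_k})$ thus yields an equivalent atom. After one step for each occurrence of a function symbol in $\theta$, we reach $\theta[y_{\vec u}/\vec z]$.

Let $\theta=\forall x.\,\theta'$. The substitution of $\vec u$ captures no variable, so $x\notin V$. By Lemma 5 and the induction hypothesis, $\theta[\vec u/\vec z]^*$ is equivalent to
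$$\forall Y(V,x).\,\big(\mathsf{St}(Vx)\to\theta'[y_{\vec u}/\vec z,\ y_x/x]\big).$$
By Lemma 3(3) and 3(1), every value of $y_x$ extends to values of $Y(V,x)$ that satisfy $\mathsf{St}(Vx)$. Hence this formula is equivalent to $\forall x.\,\theta'[y_{\vec u}/\vec z]$. ∎

**Proof of Theorem 1.** First assume $\neg(w_0\sim w_1)$. We derive $\mathsf{St}(\mathsf{fv}(\phi))\to\phi^*$ for each line $\phi$ of $\mathcal P$.

- *(P).* The translation is an instance of the same schema.
- *(I).* This is Lemma 6.
- *Sentences of $\Gamma$.* Apply Lemma 7 with $\vec z$ empty.
- *The axiom $\mathsf{Sk}_f$.* By repeated use of Lemma 5, it suffices to derive the translation of the formula after $\forall\vec x$ from $\mathsf{St}(\{x_1,\dots,x_k\})$. By Lemma 7, this translation is equivalent to (S4) for the name $f(\vec x)^\varepsilon$.
- *(MP), from $\phi$ and $\phi\to\psi$.* With $V=\mathsf{fv}(\phi\to\psi)$, the earlier lines give $\mathsf{St}(V)\to\psi^*$. Lemma 3(1) turns this into $\mathsf{St}(\mathsf{fv}(\psi))\to\psi^*$.
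- *(G), with conclusion $\phi\to\forall x.\,\psi$.* Let $V$ be the set of free variables of the conclusion. The premise gives $\mathsf{St}(Vx)\to(\phi^*\to\psi^*)$. No variable of $Y(V,x)$ is free in $\phi^*$, so we obtain $\phi^*\to\forall Y(V,x).\,(\mathsf{St}(Vx)\to\psi^*)$. Now apply Lemma 5.

The last line and Lemma 7 give $\mathsf{St}(N(\emptyset))\to\eta$. Lemma 3(1), starting from the empty set of names, provides values that satisfy the premise. Discharging the assumption on $w_0,w_1$ yields a proof of
$$\big(\exists w_0,w_1.\,\neg(w_0\sim w_1)\big)\to\eta.$$

Now assume $\forall y,y'.\,y\sim y'$. In $\mathcal P$, replace every maximal subterm headed by a symbol of $\mathcal S$ with one fresh variable $w$. This commutes with substitution and preserves all inferences. It leaves $\Gamma$ and $\eta$ unchanged. It turns $\mathsf{Sk}_f$ into $\forall\vec x.\,\phi_f(\vec x,w,\dots,w)$, which follows from $\mathsf{Ex}_f$ because $\sim$ is total and respects $\phi_f$. Since $w$ is never generalized, we obtain a proof of $(\forall y,y'.\,y\sim y')\to\eta$ of size polynomial in $s$.

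The two implications together give $\eta$. All formulas used are over $L$, and the construction takes time polynomial in $M$. By Lemma 2, this is $s^{O(p)}$. The last claim follows from $p\le s^2$. ∎

### A.3 Skolemized Ontologies and Sentences

**Proof of Theorem 8.** In both parts we define a Skolem system whose sentences $\mathsf{Ex}_f$ are logically valid and have proofs of polynomial size.

*Part 1.* For a rule $\psi\to\exists u_1\dots u_j.\,\chi$, give $f_i$ the companions $f_1,\dots,f_{i-1}$ and the witness formula
$$\phi_{f_i}(\vec z,u_1,\dots,u_i):=(\exists u_i\dots u_j.\,\chi)\to\exists u_{i+1}\dots u_j.\,\chi.$$
The Skolemized rule follows from the original one by applying $\mathsf{Sk}_{f_1},\dots,\mathsf{Sk}_{f_j}$ in turn. This derivation uses no terms except variables, constants and the $f_i(\vec z)$. We prepend it for each Skolemized rule that the given proof uses. The size grows polynomially and no path is added, so Theorem 1 applies with $\Gamma=\mathcal T\cup\mathcal A$.

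*Part 2.* For a positive subformula $\forall y.\,\psi$ of $\eta$, give $f_y$ the witness formula $\psi\to\forall y.\,\psi$. Its companions are the symbols of the positive quantifiers above it. Their argument lists are initial segments of that of $f_y$, as required.

For a subformula occurrence $\theta$ of $\eta$, let $\theta'$ be the corresponding part of $\mathsf{sk}(\eta)$. Let $\theta^\circ$ be $\theta$ with the variables of the positive quantifiers above it replaced by their Skolem terms. By induction, we derive $\theta'\to\theta^\circ$ for positive $\theta$, and $\theta^\circ\to\theta'$ for negative $\theta$. A positive quantifier is handled by $\mathsf{Sk}_{f_y}$, and all other cases follow by monotonicity.

This gives a proof of $\mathsf{sk}(\eta)\to\eta$ of size polynomial in $s$ whose paths are paths of $\mathsf{sk}(\eta)$. Theorem 1 applies with $\Gamma=\emptyset$.

Finally, $p\le s^2$ always holds. Terms of depth at most $d$ over symbols of arity at most $a$ have at most $1+a+\dots+a^d$ paths. ∎

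### A.4 Enforcing Large Proofs

**Proof of Lemma 10.** Let $f$ be the Skolem function of (R1), and put
$$t(\vec u):=f(\dots f(f(1,u_1),u_2)\dots,u_d),\qquad\mathit{Col}(\vec u\vec v,r):=G(t(\vec u),t(\vec v),r).$$
The Skolemized rule implies (R1). It also implies $W(\vec u,t(\vec u))$, with subterms of $t(\vec u)$ as the intermediate values. Hence (R1) and (R2) give
$$\exists r.\,\mathit{Col}(\vec u\vec v,r),\tag{2}$$
$$\mathit{Col}(\vec u\vec v,r_1)\land\mathit{Col}(\vec v\vec w,r_2)\land\mathit{Col}(\vec u\vec w,r_3)\to\mathit{Ok}(\vec u,\vec v,\vec w,r_1,r_2,r_3).\tag{3}$$
From here on, we instantiate quantifiers only by variables and constants. The paths of the proof are therefore $1^j$ for $0\le j\le d$ and $1^j2$ for $0\le j<d$.

Let $z\simeq z'$ state that $z$ and $z'$ are interchangeable in the second argument of $\mathit{Ch}$ and in each of the first $2d$ arguments of $\mathit{Col}$. This is a conjunction of $2d+1$ universally quantified equivalences. Put $D(z):=\bigvee_{i\in C}z\simeq i$, so that $D(i)$ is provable for each $i\in C$.

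Define $\mathit{Tab}_{2d}(\vec z,h):=\mathit{Col}(\vec z,h)$. For $j<2d$ and $\vec z$ of length $j$, define
$$\mathit{Tab}_j(\vec z,h):=\forall z'.\,\big(D(z')\to\exists h'.\,(\mathit{Ch}(h,z',h')\land\mathit{Tab}_{j+1}(\vec zz',h'))\big).$$
Each level uses the next one once, so these formulas have polynomial length.

We prove $\forall\vec z.\,\exists h.\,\mathit{Tab}_j(\vec z,h)$ for $j=2d,\dots,0$. The first case is (2). For the step, choose $h_1,\dots,h_b$ with $\mathit{Tab}_{j+1}(\vec zi,h_i)$. Starting from $l_{b+1}:=1$, use (R1) to choose $l_b,\dots,l_1$ with $G(h_i,l_{i+1},l_i)$. Then $O(b^2)$ applications of (R3) give $\mathit{Ch}(l_1,i,h_i)$ for all $i\in C$.

The variable $z'$ occurs in $\mathit{Tab}_{j+1}(\vec zz',h')$ only as an argument of $\mathit{Col}$. Thus $z'\simeq i$ implies both $\mathit{Ch}(l_1,z',h_i)$ and $\mathit{Tab}_{j+1}(\vec zz',h_i)$. A distinction of $b$ cases gives $\mathit{Tab}_j(\vec z,l_1)$.

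Now take $h$ with $\mathit{Tab}_0(h)$. If all components of a $2d$-tuple $\vec z$ satisfy $D$, then $2d$ successive choices of witnesses give an $r$ with $\mathit{Val}(h,\vec z,r)$ and $\mathit{Col}(\vec z,r)$. With (3) and (R4), this proves
$$D(z_1)\land\dots\land D(z_j)\to B_j(h,z_1,\dots,z_j)$$
for $j=3d$. Using $D(i)$ and (R5), we obtain it for $j=3d-1,\dots,0$ in turn. Hence $B_0(h)$ holds, and so does $\mathbf q$. ∎

**Proof of Lemma 11.** Let $N=b^d$ and $K=\lfloor\sqrt N/2\rfloor\ge1$. We define a semantics that validates $\mathcal T_{b,d}$, refutes $\mathbf q$, and is sound for lines with at most $K$ free variables.

We may assume that all terms of the proof are variables or elements of $C$, since any other maximal term can be replaced by the constant $1$. Predicates that do not occur in $\mathcal T_{b,d}$ will be interpreted as empty.

*Forbidden sums.* There is a map $\chi$ from the three-element subsets of $C^d$ to $\mathbb Z_K$ with the following property.

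> $(\ast)$ For every coloring of the two-element subsets of $C^d$ by $\mathbb Z_K$, there is a triple whose three colors sum to its value under $\chi$.

To see this, choose $\chi$ uniformly at random. The expected number of colorings without such a triple is
$$K^{\binom N2}\Big(1-\frac1K\Big)^{\binom N3}<\exp\Big(\binom N2\Big(\ln K-\frac{N-2}{3K}\Big)\Big)\le1,$$
because $3K\ln K\le3K(K-1)\le4K^2-2\le N-2$. We fix a map $\chi$ satisfying $(\ast)$.

*Labels.* A *label* is an element of $C$, or a triple $\langle\alpha,\beta,\gamma\rangle$ with labels $\alpha,\beta$ and $\gamma\in\mathbb Z_K$. We use the following notions.

- The *color* of $\langle\alpha,\beta,\gamma\rangle$ is $\gamma$. Elements of $C$ have color $0$.
- The label $1$ *spells* the empty word. If $\alpha$ spells $w$ and $i\in C$, then $\langle\alpha,i,\gamma\rangle$ spells $wi$. Each label spells at most one word.
- The first *child* of $\langle\alpha,\beta,\gamma\rangle$ is $\alpha$, and its $(i+1)$-st child is the $i$-th child of $\beta$, if that exists. For a word $w$ over $C$, let $\alpha[w]$ be the label reached from $\alpha$ by taking children along $w$, if it exists.
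- Words $u,v,w\in C^d$ and labels $\rho_1,\rho_2,\rho_3$ *clash* if the words are pairwise distinct and the colors of the labels sum to $\chi\{u,v,w\}$.
- A label $\alpha$ *accepts* $(u,v,w)$ if $\alpha[uv]$, $\alpha[vw]$ and $\alpha[uw]$ exist and do not clash with $u,v,w$.

No label $\alpha$ accepts all triples. Otherwise, order $C^d$ linearly and give $\{u,v\}$, for $u<v$, the color of $\alpha[uv]$. This coloring would contradict $(\ast)$.

*Networks.* A *network* consists of a finite set $Z\supseteq C$, a map $\lambda$ from $Z$ to labels that is the identity on $C$, and a symmetric map $\kappa\colon Z^2\to\mathbb Z_K$. We require $\kappa(x,y)=0$ if $x=y$ or $x\in C$. Moreover, whenever the labels of $x,y,z$ spell three distinct words $u,v,w\in C^d$, we require
$$\kappa(x,y)+\kappa(y,z)+\kappa(x,z)\ne\chi\{u,v,w\}.\tag{4}$$
Elements of $C$ never take part in (4). We turn a network into an interpretation as follows.

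- $G(x,y,z)$ holds iff $\lambda(z)=\langle\lambda(x),\lambda(y),\kappa(x,y)\rangle$.
- $\mathit{Ch}(h,x,y)$ holds iff $\lambda(x)\in C$ and $\lambda(y)$ is the $\lambda(x)$-th child of $\lambda(h)$.
- $\mathit{Ok}(\vec u,\vec v,\vec w,r_1,r_2,r_3)$ holds unless $\lambda(\vec u),\lambda(\vec v),\lambda(\vec w)$ are words in $C^d$ that clash with $\lambda(r_1),\lambda(r_2),\lambda(r_3)$.
- $B_j(h,\vec z)$ holds iff $\lambda(h)$ accepts every triple $(u,v,w)$ for which $\lambda(\vec z)$ is a prefix of $uvw$.

Rules (R3)–(R5) hold in every network by these definitions. For (R2), suppose that its body holds and that $\lambda(\vec u),\lambda(\vec v),\lambda(\vec w)$ are distinct words in $C^d$. Then the labels of $x,y,z$ spell these words. The colors of $\lambda(r_1),\lambda(r_2),\lambda(r_3)$ are $\kappa(x,y),\kappa(y,z),\kappa(x,z)$, so (4) excludes a clash. Finally, $B_0$ is empty in every network.

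*Forcing.* Let $\theta$ be a formula with parameters from a network $Z$. Let $Z|\theta$ be the restriction of $Z$ to $C$ and these parameters. For sentences, define $Z\Vdash\theta$ as usual in the case of atoms and connectives, and put
$$Z\Vdash\forall x.\,\psi\iff Z'\Vdash\psi[e/x]\text{ for every network }Z'\text{ extending }Z|\psi\text{ and every }e\in Z'.$$
By induction, whether $Z\Vdash\theta$ holds depends only on $Z|\theta$, and is invariant under renaming elements outside $C$. Call a formula *valid* if every network forces all its instances, where an instance replaces the free variables by elements of that network.

Rules (R2)–(R5) are valid, since their quantifier-free parts hold in all networks. For (R1), take a network on $C\cup\{x,y\}$. Add an element $z$ with label $\langle\lambda(x),\lambda(y),\kappa(x,y)\rangle$, and give all new pairs the value $0$. If $\lambda(z)$ spells a word, then $\lambda(y)\in C$, so $\lambda(y)$ spells no word of length $d$. Hence (4) is not violated, and (R1) is valid. The query is not valid, because $B_0$ is always empty.

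*Soundness.* Instances of (P) are valid. So are instances of (I), by taking $Z'=Z$. The schema (MP) preserves validity, since variables that occur only in the premises can be replaced by $1$.

It remains to consider an inference by (G) from a valid formula $\phi\to\psi$, where the conclusion has at most $K$ free variables. Let $\phi'\to\forall x.\,\psi'$ be an instance of the conclusion in a network $Z$ with $Z\Vdash\phi'$. By restricting $Z$, we may assume that $|Z\setminus C|\le K$.

Let $Z'$ extend $Z_0:=Z|\psi'$, and let $e\in Z'$. We must show that $Z'\Vdash\psi'[e/x]$. If $e\in Z_0$, this follows from the validity of the premise in $Z$.

Otherwise, we may assume by renaming that $e\notin Z$. Add $e$ to $Z$, copying from $Z'$ its label and its $\kappa$-values towards $Z_0$. Choose the values $\kappa(e,z)$ for $z\in Z\setminus Z_0$ one after another. At each step, condition (4) excludes at most one value for each element of $Z\setminus C$ other than $z$. At most $K-1$ values are excluded, so a choice always exists.

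The result is a network $Z''$ that extends $Z$ and agrees with $Z'$ on $Z_0\cup\{e\}$. We have $Z''\Vdash\phi'$, so the validity of the premise gives $Z''\Vdash\psi'[e/x]$. Therefore $Z'\Vdash\psi'[e/x]$.

Thus, if every line of a proof from $\mathcal T_{b,d}$ has at most $K$ free variables, then every line is valid, and the proof cannot end in $\mathbf q$. ∎
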